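# Concentration of Stochastic Approximation with Time-Inhomogeneous Markov Chains via a Single Corrected Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the concentration theorem of Singh, Chandak, Moulines, Borkar and Bambos for contractive stochastic approximation. In their setting the Markov noise depends on time and on the iterate, hitting times may diverge, and the contraction factor may tend to one. Our proof consists of one bound on a matrix inverse, one application of the Azuma–Hoeffding inequality, and one scalar induction. It uses fewer hypotheses and gives a sharper exponent. The same argument recovers their regret rates for online Q-learning, and it improves the near-$\tilde O(N^{9/10})$ rate for smoothed $\epsilon_n$-greedy exploration to $\tilde O(N^{4/5})$ after retuning.

## 1 Introduction

A reinforcement learning agent that aims at low regret must explore less and less. For Q-learning this has two consequences. The Markov chain that generates the data changes as learning proceeds, and the averaged update contracts more weakly as some actions become rare. Singh et al. [15] introduced a stochastic approximation (SA) framework with both features. Their main theorem, [15, Theorem 2.1], bounds the error at all times with high probability, and their sample complexity and regret results are derived from it.

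Their proof takes eight lemmas and two propositions. It splits the accumulated Markov noise into a martingale and three weighted sums, and it compares the stationary distribution at the iterate with the one at an auxiliary iterate. It also relies on an imported sensitivity estimate for the Poisson equation, an assumed sensitivity bound for stationary distributions, and seven applications of a two-case summation lemma.

We keep two of their tools, the Poisson equation and noise averaging, and show that the rest can be removed. The only results we quote are optional stopping and the Azuma–Hoeffding inequality.

### 1.1 Main contributions

**A Short Proof of the Concentration Bound.** The proof is given in full in Appendix A. It rests on three observations.

1. Adding the evaluation $u\mapsto u(i^\star)$ to $I-P$ gives an operator whose inverse is bounded in terms of a hitting time. The added term does not depend on $P$. One bound therefore gives the existence, size and sensitivity of the Poisson solution, and stationary distributions are never compared.
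2. Adding the Poisson solution to the iterate cancels the Markov noise one step at a time. The three weighted sums never appear, and the contraction is needed only at the true iterate.
3. The resulting scalar recursion preserves a bound of the form $K/\sqrt{n+n_0}$. A single induction then covers every admissible stepsize.

**A Sharper Exponent.** In the notation of Section 2, our leading term is $n^{-1/2+2\kappa_1+\mathfrak a/2}$. The theorem in [15] states $n^{-1/2+2\kappa_1+\max\{\mathfrak a+\kappa_3,\kappa_2\}}$.

**Regret of Online Q-learning.** The proof allows the update map to change with time. We can thus take the state alone as the Markov noise, which keeps hitting times bounded. This yields the regret rates of [15] and a gap-free $\tilde O(N^{4/5})$ bound.

### 1.2 Past works

The use of the Poisson equation in SA goes back to Métivier and Priouret [11]; see also [2]. Absorbing its solution into the iterate is a form of the classical perturbed-state method [9]. Liu, Xie and Zhang [10] recently placed such a correction inside a Moreau-envelope Lyapunov function, for a fixed Markov chain. The operator that we invert is the generalized fundamental matrix of Kemeny [8] and Hunter [6]. Perturbation arguments with fundamental matrices go back to Schweitzer [13], and Singh, Borkar and Moulines [14] use the related resolvent of the killed chain.

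Subtracting an averaged noise sequence is the device of Bravo and Cominetti [3]. It is used in [15], and Chandak [4] uses it for an elementary analysis with martingale noise and a fixed contraction factor.

The closest predecessor of [15] is the work of Chandak, Borkar and Dodhia [5], which treats iterate-dependent kernels with a fixed contraction factor and bounded hitting times. We follow them in keeping the kernel evaluated at the true iterate. Other concentration bounds under Markov noise appear in [1], and Nanda and Chen [12] give bounds in expectation for Q-learning with time-varying policies.

None of these devices is ours. Our contribution is to combine them so that diverging hitting times and a weakening contraction need no separate treatment. We know of no other proof of the theorem of [15].

### 1.3 Outline and notation

Section 2 states the concentration bound. Sections 3 and 4 apply it to Q-learning. The proofs are in Appendices A and B, and Appendix C shows that one restriction on the stepsize is necessary.

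Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a finite set $\mathcal Y$. For $u:\mathcal Y\to\mathbb R^d$, a matrix $P$ and a distribution $\mu$ on $\mathcal Y$, write

$$
(Pu)(i)=\sum_jP(i,j)u(j),\quad \mu u=\sum_i\mu(i)u(i),\quad \|u\|=\max_i\|u(i)\|,\quad \|P\|=\max_i\sum_j|P(i,j)|.
$$

Thus $\|Pu\|\le\|P\|\|u\|$. We take $0<\delta<6/\pi^2$, since the probability bounds are otherwise empty, and set

$$
t_n=n+n_0,\qquad \ell_n=\log\big(2(n+1)^2/\delta\big).
$$

Then $\ell_n\le 6\log(n^2/\delta)$ for $n\ge1$. The symbol $\tilde O$ hides logarithmic factors.

## 2 Concentration bounds for stochastic approximation

For $\beta,n_0>0$ and $\mathfrak a\in[0,1)$, we study

$$
x_{n+1}=x_n+\beta_n\big(F(x_n,y_n)-x_n+M_{n+1}\big),\qquad \beta_n=\beta\,t_n^{\mathfrak a-1}. \tag{1}
$$

The iterate $x_n\in\mathcal X\subset\mathbb R^d$, the state $y_n\in\mathcal Y$, the noise $M_n$ and a control $\zeta_n$ are adapted to a filtration $\{\mathcal F_n\}$. The four assumptions below regroup Assumptions 1–8 of [15]. Their Assumption 9, on the sensitivity of stationary distributions, is not needed. All constants $\mathfrak c_i$ are positive.

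**Assumption 1 (Markov noise).** We have $\mathbb P(y_{n+1}=j\mid\mathcal F_n)=p^{(\zeta_n,x_n)}(y_n,j)$. Each kernel $p^{(\zeta,x)}$ is irreducible with stationary distribution $\mu^{(\zeta,x)}$, and $\mu_{\min}(\zeta):=\min_{x,i}\mu^{(\zeta,x)}(i)>0$. A fixed state $i^\star$ has mean hitting time at most $\mathfrak c_1/\mu_{\min}(\zeta)$ under $p^{(\zeta,x)}$, from every starting state.

**Assumption 2 (Contraction).** For every $\zeta$ and $w\in\mathcal X$, the map $x\mapsto\mu^{(\zeta,w)}F(x,\cdot)$ is a contraction of $\mathcal X$ with factor $1-\tilde\alpha(\zeta)$, where $\tilde\alpha(\zeta)=\mathfrak c_2\mu_{\min}(\zeta)\in(0,1]$. All these maps have the same fixed point $x^\star$.

**Assumption 3 (Slow variation).** For some $\kappa_1,\kappa_2,\kappa_3\in[0,1]$ and all $n,x,x'$,

$$
\begin{aligned}
\tilde\alpha(\zeta_n)&\ge\mathfrak c_3t_n^{-\kappa_1},\\
\|p^{(\zeta_{n+1},x)}-p^{(\zeta_n,x)}\|&\le\mathfrak c_4t_n^{\kappa_2-1},\\
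\|p^{(\zeta_n,x)}-p^{(\zeta_n,x')}\|&\le\mathfrak c_5t_n^{\kappa_3}(\log t_n)\|x-x'\|.
\end{aligned}
$$

**Assumption 4 (Boundedness).** The set $\mathcal X$ is compact, each $F(\cdot,i)$ is Lipschitz, and $\{M_{n+1}\}$ is a uniformly bounded martingale difference sequence.

Put $\theta=\max\{\mathfrak a+\kappa_3,\kappa_2\}$. We impose one condition on the hyperparameters.

**Condition 1.** We have $\mathfrak a+4\kappa_1<1$ and $3\kappa_1+\theta<1$. In addition, either $\mathfrak a>\kappa_1$, or $\mathfrak a=\kappa_1$ and $\beta\mathfrak c_3\ge2/3$.

### 2.1 Concentration bound

**Theorem 2.1.** *Under Assumptions 1–4 and Condition 1, there is a constant $C$, independent of $n$ and $\delta$, such that with probability at least $1-\frac{\pi^2d}{6}\delta$, for all $n\ge1$,*

$$
\|x_n-x^\star\|\le C\left(\sqrt{\frac{\log(n^2/\delta)}{n}}\;n^{2\kappa_1+\mathfrak a/2}+\frac{\log(n+1)}{n}\;n^{3\kappa_1+\theta}\right). \tag{2}
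$$

*In particular, on the same event,*

$$
\|x_n-x^\star\|\le\tilde O\left(\sqrt{\frac{\log(n^2/\delta)}{n}}\;n^{2\kappa_1+\max\{\mathfrak a+\kappa_3,\kappa_2\}}\right). \tag{3}
$$

*Furthermore, $x_n\to x^\star$ almost surely.*

Bound (3) and the almost sure convergence are the conclusions of [15, Theorem 2.1].

**Remark 1 (The hypotheses of [15] imply ours).** Condition 1 of [15] requires $2\mathfrak a+6\kappa_1+3\kappa_3<1$ and $\mathfrak a+6\kappa_1+\kappa_2+2\kappa_3<1$. These imply our first two inequalities. It then distinguishes the cases $\mathfrak a>\kappa_1$ and $\mathfrak a=\kappa_1$. In the latter it requires

$$
\beta\mathfrak c_3\ge2-(10\mathfrak a+4\kappa_3)\ge 2-\tfrac43(8\mathfrak a+3\kappa_3)>\tfrac23 .
$$

The proof in [15] treats only these two cases, and the conclusion is false for $\mathfrak a<\kappa_1$ (Appendix C). We need none of the lower bounds on $n_0$ imposed there.

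**Remark 2 (Exponents).** The proof in [15] ends with a leading term of order $n^{-1/2+\mathfrak a/2+3\kappa_1+\kappa_3}$, which can exceed (3). For instance, let $\mathfrak a=\kappa_1>0$ and $\kappa_2=\kappa_3=0$. The loss relative to $n^{-1/2}$ is then $n^{7\mathfrak a/2}$ in that proof, $n^{3\mathfrak a}$ in (3), and $n^{5\mathfrak a/2}$ in (2).

Our argument uses the assumptions only along the trajectory. The next proposition lists what it needs.

**Proposition 1.** *Let $\beta_n$ be as in (1), and let*

$$x_{n+1}=x_n+\beta_n\big(f_n(y_n)-x_n+M_{n+1}\big).$$

*Here $x_n,y_n,M_n$, the function $f_n:\mathcal Y\to\mathbb R^d$, and an irreducible stochastic matrix $P_n$ with stationary distribution $\mu_n$ are $\mathcal F_n$-measurable. Assume $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$ and $\mathbb P(y_{n+1}=j\mid\mathcal F_n)=P_n(y_n,j)$. Suppose there are deterministic numbers $B>0$, $\tilde\alpha_n\in(0,1]$, $\eta_n\ge\beta_n$ and $1\le h_n\le h_{n+1}\le2h_n$ such that, almost surely for all $n\ge0$:*

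- *(a) $\|x_0-x^\star\|$, $\|f_n\|$ and $\|M_{n+1}\|$ are at most $B$;*
- *(b) under $P_n$, the mean hitting time of $i^\star$ from any state is at most $h_n$;*
- *(c) $\|\mu_nf_n-x^\star\|\le(1-\tilde\alpha_n)\|x_n-x^\star\|$;*
- *(d) $\|f_{n+1}-f_n\|\le B\eta_n$ and $\|P_{n+1}-P_n\|\le\eta_n$;*
- *(e) $\beta_n\le1$ and $\beta_n\tilde\alpha_n\ge2/(3t_n)$.*

*Put $g_n=h_n\sqrt{\beta_n\ell_n}+h_n^2\eta_n$. With probability at least $1-\frac{\pi^2d}{6}\delta$, for all $n\ge0$,*

$$
\|x_n-x^\star\|\le\frac{CB}{\sqrt{t_n}}\left(\sqrt{n_0}+\max_{k\le n}\frac{\sqrt{t_k}\,g_k}{\tilde\alpha_k}\right), \tag{4}
$$

*where $C$ depends only on the norm.*

## 3 Online Q-learning

Consider a finite Markov decision process $(\mathcal S,\mathcal A,p,r,\gamma)$ with rewards in $[0,R_{\max}]$. Write $V^\star$ and $Q^\star$ for its optimal value functions and $\mathcal T$ for its Bellman optimality operator. Put $V_{\max}=R_{\max}/(1-\gamma)$ and $d=|\mathcal S||\mathcal A|$. Starting from $Q_0\in[0,V_{\max}]^d$, Q-learning changes only the visited entry:

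$$
Q_{n+1}(s_n,a_n)=(1-\beta_n)Q_n(s_n,a_n)+\beta_n\Big(r(s_n,a_n)+\gamma\max_{a}Q_n(s_{n+1},a)\Big).
$$

With $\sigma$ the softmax function, the action $a_n$ is drawn from $\pi_n(\cdot\mid s_n)$, where

$$
\pi_n(a\mid s)=\frac{\epsilon_n}{|\mathcal A|}+(1-\epsilon_n)\,\sigma\big(Q_n(s,\cdot)/\lambda_n\big)(a).
$$

We consider the two schedules of [15].

- **Boltzmann:** $\epsilon_n=0$ and $\lambda_n=1/(\mathfrak b\log t_n)$ with $\mathfrak b>0$. Put $\kappa=\mathfrak bV_{\max}$.
- **Smoothed $\epsilon_n$-greedy (S$\epsilon$G):** $\epsilon_n=t_n^{-\mathfrak d}$ and $\lambda_n=t_n^{-\mathfrak e}$ with $\mathfrak d,\mathfrak e\in[0,1]$. Put $\kappa=\mathfrak d$.

The following two recurrence constants are the ones used in [15].

**Assumption 5.** Under every stationary policy the state chain is irreducible, its mean hitting times are at most $\mathcal D\in[1,\infty)$, and its stationary probabilities are at least $\mu_{\mathcal S}>0$.

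### 3.1 Regret in discounted Q-learning

Let $\mathcal F_n$ be generated by $s_0,a_0,\dots,s_n$. The regret is

$$
\mathcal R_N=(1-\gamma)\sum_{n=1}^N\Big(V^\star(s_n)-\mathbb E\Big[\sum_{m\ge n}\gamma^{m-n}r(s_m,a_m)\Bigm|\mathcal F_n\Big]\Big).
$$

Put $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. Let $\mathrm{gap}$ be the smallest positive value of $\Delta$, or $\infty$ if there is none.

## 4 Performance of Boltzmann and S$\epsilon$G Q-learning

**Condition 2.** We have $\kappa\le\mathfrak a$, $\mathfrak a+2\kappa<1$, $n_0\ge3$, and

$$
\beta n_0^{\mathfrak a-\kappa}\ge\frac{2|\mathcal A|}{3(1-\gamma)\mu_{\mathcal S}},\qquad \beta_n\Big(1+\frac{V_{\max}}{\lambda_n}\Big)^2\le1\quad\text{for all }n.
$$

The first displayed inequality holds for large $n_0$ if $\mathfrak a>\kappa$, and is a lower bound on $\beta$ otherwise. The second holds for large $n_0$, provided $\mathfrak a+2\mathfrak e<1$ in the S$\epsilon$G case. Here and in Appendix B, $\lesssim$ hides factors depending only on $R_{\max}$, $|\mathcal A|$, $\mathcal D$ and $\mu_{\mathcal S}$.

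**Theorem 4.1.** *Under Assumption 5 and Condition 2, both schedules give $Q_n\to Q^\star$ almost surely. With probability at least $1-\frac{\pi^2d}{6}\delta$, for all $n,N\ge1$,*

$$
\|Q_n-Q^\star\|_\infty\lesssim\frac{\sqrt{n_0/n}}{1-\gamma}+\frac{\sqrt{\beta\ell_n}}{(1-\gamma)^2}\,n^{\kappa-(1-\mathfrak a)/2}, \tag{5}
$$

$$
\mathcal R_N\lesssim\frac{\sqrt{n_0N}}{1-\gamma}+\frac{\sqrt{\beta\ell_N}}{(1-\gamma)^2}\,N^{\kappa+(1+\mathfrak a)/2}+\sum_{n=1}^N(\epsilon_n+\phi_n), \tag{6}
$$

*where $\phi_n=\min\{\lambda_n,e^{-\mathrm{gap}/(2\lambda_n)}\}$.*

**Remark 3 (Special cases).** As in [15], treat $n_0$ as a sufficiently large constant, and take $\beta$ of order $1/(1-\gamma)$ when $\mathfrak a=\kappa$.

- Boltzmann exploration with $\mathfrak a=\kappa$ has regret $\tilde O\big((1-\gamma)^{-5/2}N^{1/2+3\mathfrak a/2}\big)+O\big(N^{1-\mathfrak b\,\mathrm{gap}/2}\big)$. This improves [15, Theorem 4.2].
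- For S$\epsilon$G with $\mathfrak a=\mathfrak d=\mathfrak e=0$, the error is $\tilde O\big((1-\gamma)^{-5/2}n^{-1/2}\big)$, as in [15, Theorem 4.3].
- For S$\epsilon$G with $\mathfrak a=0.1$, $\mathfrak d=0.1-\mathfrak e$ and $0<\mathfrak e<0.05$, we have $\phi_n\le\epsilon_n$ once $n_0$ is large. The regret is $O(N^{9/10+\mathfrak e})+\tilde O\big((1-\gamma)^{-2}N^{13/20}\big)$, which improves [15, Theorem 4.4].
- For S$\epsilon$G with $\mathfrak a=\mathfrak d=\mathfrak e=1/5$, the bound $\phi_n\le\lambda_n$ gives regret $\tilde O(N^{4/5})$. Neither $n_0$ nor the constants depend on the gap.

We do not recover [15, Theorem 4.1], which takes $\mathfrak a=0<\kappa$. Convergence can fail in that regime (Appendix C).

## 5 Conclusion

After one correction of the iterate, SA with slowly varying Markov noise obeys a scalar recursion that a single induction solves. This remains true when hitting times diverge and the contraction weakens.

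**Limitations and Future Directions.** Like [15], we assume bounded iterates, a finite state space and, for Q-learning, recurrence under every policy. We do not claim that our exponents are optimal. In particular, we do not settle the question in [15] of whether regret $\tilde O(N^{2/3})$ is attainable.

## Appendix A. Proofs for stochastic approximation (Section 2)

We use two textbook facts.

- **Optional stopping.** If $Z_k$ is a martingale with bounded increments and $\tau$ is a stopping time with $\mathbb E\tau<\infty$, then $\mathbb EZ_\tau=\mathbb EZ_0$.
- **Azuma–Hoeffding.** If $X_1,\dots,X_n$ are real martingale differences with $|X_k|\le c_k$ for constants $c_k$, then $\mathbb P\big(|\sum_kX_k|>(2\ell\sum_kc_k^2)^{1/2}\big)\le2e^{-\ell}$ for every $\ell>0$.

### A.1 The Poisson equation

**Lemma A.1.** *Let $P$ be a stochastic matrix on $\mathcal Y$ with stationary distribution $\mu$. Suppose that the mean hitting time of $i^\star$ from every state is at most $h$, where $h\ge1$. Then the operator*

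$$Au=u-Pu+u(i^\star)$$

*on functions $\mathcal Y\to\mathbb R^d$ is invertible, and $u=A^{-1}f$ satisfies $u-Pu=f-\mu f$ and $\|u\|\le3h\|f\|$.*

*Proof.* Suppose $Au=f$. Averaging against $\mu$ gives $u(i^\star)=\mu f$, so $u-Pu=f-\mu f$. Hence, for a chain $Y_k$ with kernel $P$ started at $i$, the process $u(Y_k)+\sum_{j<k}(f(Y_j)-\mu f)$ is a martingale. Stopping it at the hitting time $\tau$ of $i^\star$ gives

$$
u(i)=\mu f+\mathbb E\sum_{j<\tau}\big(f(Y_j)-\mu f\big).
$$

Thus $\|u\|\le(1+2h)\|f\|\le3h\|f\|$. Taking $f=0$ shows that $A$ is injective, and therefore invertible. ∎

### A.2 Proof of Proposition 1

The form of $\beta_n$ and hypothesis (e) give

$$
1\le\beta_n/\beta_{n+1}\le1+1/t_n\le1+\tfrac32\beta_n. \tag{7}
$$

**Step 1: The Poisson solution.** Let $A_n$ be the operator of Lemma A.1 for $P_n$. Put $H_n=A_n^{-1}f_n$, which is $\mathcal F_n$-measurable. Since $A_n-A_{n+1}=P_{n+1}-P_n$,

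$$
A_n(H_{n+1}-H_n)=f_{n+1}-f_n+(P_{n+1}-P_n)H_{n+1}.
$$

The lemma, with (a), (b) and (d), therefore gives both

$$
\|H_n\|\le3Bh_n,\qquad \|H_{n+1}-H_n\|\le3h_n(B\eta_n+6Bh_n\eta_n)\le21Bh_n^2\eta_n. \tag{8}
$$

Set $W_{n+1}=M_{n+1}+H_n(y_{n+1})-(P_nH_n)(y_n)$. This is a martingale difference with $\|W_{n+1}\|\le7Bh_n$. Since $H_n-P_nH_n=f_n-\mu_nf_n$,

$$
f_n(y_n)+M_{n+1}=\mu_nf_n+W_{n+1}+H_n(y_n)-H_n(y_{n+1}). \tag{9}
$$

**Step 2: The averaged noise.** Let $\xi_0=0$ and $\xi_{n+1}=(1-\beta_n)\xi_n+\beta_nW_{n+1}$. Then $\xi_n$ is a linear combination of $W_1,\dots,W_n$ with deterministic coefficients. The sum $v_n$ of their squares satisfies $v_0=0$ and $v_{n+1}=(1-\beta_n)^2v_n+\beta_n^2$. By induction $v_n\le3\beta_n$, because this bound and (7) imply

$$
\frac{v_{n+1}}{3\beta_{n+1}}\le\Big((1-\beta_n)^2+\frac{\beta_n}3\Big)\Big(1+\frac32\beta_n\Big)=1-\frac{\beta_n}6-\frac32\beta_n^2(1-\beta_n)\le1.
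$$

Apply Azuma–Hoeffding to each coordinate of $\xi_n$ with $\ell=\ell_n$, recalling that $h_k$ is nondecreasing. Each application fails with probability at most $\delta/(n+1)^2$. By a union bound, there is an event $\mathcal G$ of probability at least $1-\frac{\pi^2d}{6}\delta$ on which

$$
\|\xi_n\|\le C_0Bh_n\sqrt{\beta_n\ell_n}\qquad\text{for all }n. \tag{10}
$$

Here $C_0\ge3$ depends only on the equivalence constants between $\|\cdot\|$ and $\|\cdot\|_\infty$. The rest of the proof is deterministic and takes place on $\mathcal G$.

**Step 3: The corrected iterate.** Define

$$
z_n=x_n-x^\star-\xi_n+\beta_nH_n(y_n).
$$

By (8), (10) and $\beta_n\le\eta_n$,

$$
\|x_n-x^\star-z_n\|\le C_0Bg_n. \tag{11}
$$

Substituting (9) into the recursion for $x_n$ gives the identity

$$
\begin{aligned}
z_{n+1}&=(1-\beta_n)z_n+\beta_n(\mu_nf_n-x^\star)+\rho_n,\\
\rho_n&=\beta_n^2H_n(y_n)+(\beta_{n+1}H_{n+1}-\beta_nH_n)(y_{n+1}).
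\end{aligned}
$$

By (7), $0\le\beta_n-\beta_{n+1}\le\frac32\beta_n^2$. Together with (8), this gives

$$
\|\rho_n\|\le\tfrac52\beta_n^2\|H_n\|+\beta_n\|H_{n+1}-H_n\|\le29B\beta_ng_n.
$$

By (c) and (11), $\|\mu_nf_n-x^\star\|\le(1-\tilde\alpha_n)\|z_n\|+C_0Bg_n$. With $C_1=C_0+29$, we obtain

$$
\|z_{n+1}\|\le(1-\beta_n\tilde\alpha_n)\|z_n\|+C_1B\beta_ng_n. \tag{12}
$$

**Step 4: The induction.** Fix $N$ and put

$$
K=\sqrt{n_0}\,\|z_0\|+4C_1B\max_{k\le N}\frac{\sqrt{t_k}\,g_k}{\tilde\alpha_k}.
$$

We claim that $\|z_n\|\le K/\sqrt{t_n}$ for all $n\le N$. This holds at $n=0$. If it holds at some $n<N$, then (12), (e) and the convexity of $t\mapsto t^{-1/2}$ give, in turn,

$$
\|z_{n+1}\|\le\frac K{\sqrt{t_n}}\Big(1-\frac34\beta_n\tilde\alpha_n\Big)\le\frac K{\sqrt{t_n}}\Big(1-\frac1{2t_n}\Big)\le\frac K{\sqrt{t_{n+1}}}.
$$

Finally, (11) gives $\|z_0\|\le B+C_0Bg_0$ and $\|x_N-x^\star\|\le K/\sqrt{t_N}+C_0Bg_N$. Since $\tilde\alpha_k\le1$, this is (4) at time $N$. ∎

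### A.3 Proof of Theorem 2.1

Take $f_n=F(x_n,\cdot)$, $P_n=p^{(\zeta_n,x_n)}$ and $\tilde\alpha_n=\mathfrak c_3t_n^{-\kappa_1}$.

Since $t_n\beta_n\tilde\alpha_n=\beta\mathfrak c_3t_n^{\mathfrak a-\kappa_1}$, Condition 1 gives a deterministic time $n_1$ from which (e) holds and $t_n\ge3$. The iterates before $n_1$ lie in a compact set, so they satisfy (2) once $C$ is large. Restarting at $n_1$, with $n_0+n_1$ in place of $n_0$, we may therefore assume $n_1=0$.

The other hypotheses of Proposition 1 follow from the assumptions.

- Assumption 4 gives (a), and also $\|x_{n+1}-x_n\|=O(\beta_n)$.
- Mean hitting times are at most $\mathfrak c_1\mathfrak c_2/\tilde\alpha(\zeta_n)$, so (b) holds with $h_n=\max\{1,\mathfrak c_1\mathfrak c_2/\mathfrak c_3\}\,t_n^{\kappa_1}$.
- Assumption 2 with $w=x_n$ gives (c).
- We have $\|f_{n+1}-f_n\|=O(\beta_n)$ and $\|P_{n+1}-P_n\|=O(t_n^{\kappa_2-1}+\beta_nt_n^{\kappa_3}\log t_n)$. So (d) holds with $\eta_n$ a large constant multiple of $t_n^{\theta-1}\log t_n$.

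With these choices,

$$
\frac{\sqrt{t_k}\,g_k}{\tilde\alpha_k}=O\Big(t_k^{2\kappa_1+\mathfrak a/2}\sqrt{\ell_k}+t_k^{3\kappa_1+\theta-1/2}\log t_k\Big).
$$

The first summand is increasing and at least $\sqrt{\log2}$. The second is either increasing or bounded. Hence the bracket in (4) is at most a constant times their sum at $k=n$, which proves (2).

Bound (3) follows because $\mathfrak a/2\le\theta$ and $\kappa_1\le1/2$. By Condition 1, the right side of (2) tends to zero. Thus $\mathbb P(x_n\to x^\star)\ge1-\frac{\pi^2d}{6}\delta$ for every $\delta$, and this probability equals one. ∎

## Appendix B. Proofs for Q-learning (Theorem 4.1)

### B.1 Concentration of $\{Q_n\}$

We apply Proposition 1 with the norm $\|\cdot\|_\infty$, $x_n=Q_n$, $y_n=s_n$ and

$$P_n(s,s')=\sum_a\pi_n(a\mid s)\,p(s,a,s').$$

Let $\hat Q_n$ be $Q_n$ with the entry $(s_n,a_n)$ replaced by $r(s_n,a_n)+\gamma\max_aQ_n(s_{n+1},a)$. Then $Q_{n+1}=Q_n+\beta_n(\hat Q_n-Q_n)$. For a state $s$, let $f_n(s)$ be $Q_n$ with each entry $(s,a)$, $a\in\mathcal A$, replaced by

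$$\big(1-\pi_n(a\mid s)\big)Q_n(s,a)+\pi_n(a\mid s)(\mathcal TQ_n)(s,a).$$

Then $M_{n+1}=\hat Q_n-f_n(s_n)$ has conditional mean zero.

Condition 2 gives $\beta_n\le1$, so $Q_n$, $\hat Q_n$ and $f_n(s)$ stay in $[0,V_{\max}]^d$. Hence (a) holds with $B=V_{\max}$, and $\|Q_{n+1}-Q_n\|_\infty\le V_{\max}\beta_n$. Assumption 5 gives (b) with $h_n=\mathcal D$.

Both schedules have $\pi_n(a\mid s)\ge t_n^{-\kappa}/|\mathcal A|$. The $(s,a)$ entry of $\mu_nf_n$ is a convex combination of the same entries of $Q_n$ and $\mathcal TQ_n$, with weight $\mu_n(s)\pi_n(a\mid s)$ on the latter. Since $\|\mathcal TQ_n-Q^\star\|_\infty\le\gamma\|Q_n-Q^\star\|_\infty$, hypothesis (c) holds with

$$\tilde\alpha_n=(1-\gamma)\mu_{\mathcal S}\,t_n^{-\kappa}/|\mathcal A|.$$

Condition 2 now gives (e), and in particular $1/t_n\le\frac32\beta_n$.

For (d), the derivative of softmax in a direction $v$ has entries $\sigma_a(v_a-\sum_b\sigma_bv_b)$. Therefore $\|\sigma(u)-\sigma(u')\|_1\le2\|u-u'\|_\infty$. Both schedules satisfy $0\le\epsilon_n-\epsilon_{n+1}\le1/t_n$ and $0\le\lambda_{n+1}^{-1}-\lambda_n^{-1}\le1/(t_n\lambda_n)$. It follows that

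$$
\|\pi_{n+1}(\cdot\mid s)-\pi_n(\cdot\mid s)\|_1\le\frac2{t_n}+\frac{2V_{\max}}{\lambda_n}\Big(\beta_n+\frac1{t_n}\Big)\le5\beta_n\Big(1+\frac{V_{\max}}{\lambda_n}\Big)\le5\sqrt{\beta_n}.
$$

Thus $\|P_{n+1}-P_n\|\le5\sqrt{\beta_n}$ and $\|f_{n+1}-f_n\|\le V_{\max}(\beta_n+5\sqrt{\beta_n})$. So (d) holds with $\eta_n=6\sqrt{\beta_n}$.

Consequently $\sqrt{t_k}\,g_k/\tilde\alpha_k\lesssim\sqrt{\beta\ell_k}\,t_k^{\kappa+\mathfrak a/2}/(1-\gamma)$, and the right side increases with $k$. Now (4) gives (5). Almost sure convergence follows as in Appendix A.3.

### B.2 Regret

We first show that $\Delta\lesssim1$. Let $\tau$ be the hitting time of $s'$ from $s$ under an optimal stationary policy. Since rewards are nonnegative and $\gamma^\tau\ge1-(1-\gamma)\tau$,

$$V^\star(s)\ge\mathbb E[\gamma^\tau]V^\star(s')\ge V^\star(s')-\mathcal DR_{\max}.$$

Comparing the Bellman equations of two actions at one state gives $\Delta\le(1+\mathcal D)R_{\max}$.

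Put $e_m=\|Q_m-Q^\star\|_\infty$. Suppose an action has $\Delta=\Delta(s,a)>4e_m$. Its $Q_m$-value is then at least $\Delta/2$ below that of an optimal action, so its softmax probability is at most $e^{-\Delta/(2\lambda_m)}$. Moreover $\Delta e^{-\Delta/(2\lambda_m)}\lesssim\phi_m$. All other actions have $\Delta\le4e_m$. Hence, on every path,

$$
\mathbb E[\Delta(s_m,a_m)\mid\mathcal F_m]\lesssim\epsilon_m+\phi_m+e_m. \tag{13}
$$

Telescoping the Bellman equation gives the performance difference identity (cf. [7])

$$
\mathcal R_N=(1-\gamma)\sum_{n=1}^N\sum_{m\ge n}\gamma^{m-n}\,\mathbb E[\Delta(s_m,a_m)\mid\mathcal F_n].
$$

The sequences $\epsilon_m$ and $\phi_m$ are nonincreasing, and $e_m\le e_n+(m-n)V_{\max}\beta_n$ on every path. Substituting (13) therefore gives

$$
\mathcal R_N\lesssim\sum_{n=1}^N\Big(\epsilon_n+\phi_n+e_n+\frac{\beta_n}{(1-\gamma)^2}\Big).
$$

Since $\beta_n\le\sqrt{\beta_n}$, the last term is dominated by the right side of (5). Summing (5) over $n$ proves (6). ∎

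## Appendix C. Necessity of $\mathfrak a\ge\kappa_1$

In both examples $n_0\ge3$ is large enough that $\beta_0<1$.

**Stochastic approximation.** Let $\mathcal X=[0,1]$, $\mathcal Y=\{0,1\}$, $F(x,0)=x$, $F(x,1)=0$ and $M_n=0$. From either state, let $y_{n+1}=1$ with probability $\zeta_n=\frac12t_n^{-\kappa_1}$. Assumptions 1–4 hold with $i^\star=1$, $x^\star=0$, $\tilde\alpha(\zeta)=\mu_{\min}(\zeta)=\zeta$ and $\kappa_2=\kappa_3=0$. Starting from $x_0=1$,

$$x_n=\prod_{k<n}\big(1-\beta_k\mathbf 1\{y_k=1\}\big).$$

If $\mathfrak a<\kappa_1$, then $\sum_k\beta_k\mathbf 1\{y_k=1\}$ has finite mean. So $x_n$ has a positive limit almost surely.

**Boltzmann Q-learning with $\mathfrak a=0$.** Take one state, actions $1$ and $2$ with rewards $1$ and $0$, and $Q_0\equiv1/(1-\gamma)$. Then $Q_n(1)=Q^\star(1)$ for all $n$, and

$$u_n:=Q_n(2)-Q^\star(2)=\prod_{k<n}\big(1-\beta_k\mathbf 1\{a_k=2\}\big).$$

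Since $Q_n(1)-Q_n(2)=1-u_n$, action $2$ has probability at most $t_n^{-\mathfrak b/2}$ whenever $u_n\le1/2$. Hence $\sum_n\beta_n\mathbf 1\{a_n=2,\ u_n\le1/2\}$ has finite mean. On the event $\{u_n\to0\}$, it follows that $\sum_n\beta_n\mathbf 1\{a_n=2\}<\infty$ almost surely, which forces the product to have a positive limit. Therefore $\mathbb P(Q_n\to Q^\star)=0$.
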